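\documentclass{article}
\usepackage{amsmath,amsthm,amssymb,mathrsfs}
\usepackage[top=3cm,bottom=2cm]{geometry}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\sech}{\operatorname{sech}}
\newcommand{\im}{\operatorname{Im}}

\begin{document}

\title{Uniqueness in the Inverse EIT Problem for Conductivities with Dominating Mixed Smoothness}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the inverse problem of Electrical Impedance Tomography (EIT) in a bounded Lipschitz domain of $\R^n$, $n\ge3$, with measurements on the whole boundary. We prove that the Dirichlet-to-Neumann map determines a scalar, uniformly positive conductivity within the Hilbert space of dominating mixed smoothness $r$, for every $r>1/2$. This is the entire range in which the space consists of bounded functions, and it allows arbitrarily small H\"older exponents. We also prove uniqueness among conductivities of bounded Hardy--Krause variation, provided that the variation carried by each single coordinate hyperplane is small relative to the lower bound of the conductivity. The total variation is arbitrary and the jumps may be dense. As a consequence, optimal controls of a least-squares problem for the complete electrode model converge to the true conductivity, if it lies in the control set, as small electrodes fill the boundary and the data error tends to zero.
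\end{abstract}

{\bf Key words}: Electrical Impedance Tomography, Calder\'on problem, dominating mixed smoothness, Hardy--Krause variation, Carleman estimate, unique continuation, convergence in control

{\bf AMS subject classifications}: 35R30, 35J25, 35B60, 46E35, 49N45

\section{Introduction}

This paper asks whether electrical measurements on the surface of a body determine its conductivity when the available regularity is of mixed type. Let $Q\subset\R^n$, $n\ge3$, be a bounded Lipschitz domain with boundary $S$. Let the conductivity $\sigma$ be a measurable function lying between two positive constants. The potential satisfies
\begin{equation}\label{pde}
\dv(\sigma\nabla u)=0\quad\text{in }Q,
\end{equation}
and all voltage-to-current measurements are collected in the Dirichlet-to-Neumann map
\begin{equation}\label{dn}
\langle\Lambda_\sigma(u|_S),\varphi|_S\rangle=\int_Q\sigma\nabla u\cdot\nabla\varphi\,dx,\qquad\varphi\in H^1(Q).
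\end{equation}
The following problem goes back to Calder\'on \cite{calderon}.

\medskip
{\bf Inverse EIT Problem:} {\it Given $\Lambda_\sigma$ and a class of functions containing $\sigma$, identify $\sigma$.}
\medskip

Abdulla and Seif \cite{AS} treat the version with finitely many electrodes as an optimal control problem, and prove that its finite difference approximations converge in dimensions two and three. Their control space $\tilde H^1$ requires square integrability of the derivatives of order at most one in each variable. It belongs to the scale $\tilde H^r$ of spaces with dominating mixed smoothness. For $r>1/2$ these Hilbert spaces embed compactly into $C(\overline Q)$ in every dimension, which makes them natural control spaces. Whether optimal controls approach the true conductivity depends on uniqueness for the Inverse EIT Problem in the control space.

In the plane, uniqueness holds for all bounded, uniformly positive conductivities \cite{AP}. For $n\ge3$ it was proved for smooth conductivities in \cite{SU}, for $C^1$ and Lipschitz conductivities in \cite{HT,CR}, and in $W^{1,n}$, $n=3,4$, in \cite{H}. The classical results on discontinuous conductivities \cite{KV,I} concern finitely many interfaces. The picture changed in 2026. Uniqueness fails for bounded measurable conductivities in three dimensions \cite{O1}. Chen, Jiang, Liu and Tao proved that it holds in $W^{1,2}$ \cite{C1} and fails in $W^{1,p}$ for $p<2$, hence in $BV$ \cite{C2}. A range of H\"older exponents below one was reached for $n=3$ in \cite{L}. The strongest fractional results known to us are in \cite{C3}: uniqueness holds in $C^{0,1/2}$, and for $n=3$ in further spaces $W^{s,p}$, while it fails in $W^{s,p}$ if $0<s<1$ and $sp<2$.

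The Sobolev and H\"older uniqueness classes just listed for $n\ge3$ all have $s\ge\max\{1/2,2/p\}$. They contain $\tilde H^r$ when $r\ge1$. However, $\tilde H^r$ contains $1+|x_1-c|^\alpha$ for every $\alpha>r-1/2$. Thus it lies neither in $W^{1,2}$ nor in $C^{0,1/2}$ when $r<1$, and in none of those classes when $r<3/4$.

The main goal of this paper is to prove uniqueness in $\tilde H^r$ for all $r>1/2$ and all $n\ge3$. We also treat the counterpart of $\tilde H^1$ in which $\sigma_{x_1\cdots x_n}$ is a measure, under a smallness condition on individual jumps. Mixed smoothness gives good control of $\sigma$ along lines transversal to the coordinate hyperplanes, and this leads to Carleman estimates with linear weights in $2^n$ directions. We deduce that the map which matches solutions of the two equations by their boundary values is a local operator of finite order. A blow-up argument then shows that it is the identity.

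The representation of this map by a mixed Green kernel comes from \cite{O2}, and such kernels are used for rough conductivities in \cite{C3}. Here we construct the kernel by summing over linear Carleman weights. We also use the spaces of \cite{HT}, averaging over directions as in \cite{NS,H}, the mollified Liouville transform of \cite{PPU,C1}, convexification as in \cite{CR}, and weights adapted to the coefficients as in \cite{KT}. The blow-up is in the spirit of \cite{Si}.

The paper is organized as follows. Sections \ref{sec:not} and \ref{sec:ocp} introduce the function classes and the control problem. Section \ref{sec:main} states the results. Section \ref{sec:prelim} contains the estimates for a single conductivity. The proofs are completed in Section \ref{sec:proof}, and Section \ref{sec:concl} draws conclusions.

\subsection{Notations}\label{sec:not}

We write $B_\rho(x)$ for balls, $B_\rho=B_\rho(0)$, $\|\cdot\|$ for the $L_2$ norm, and $\langle\xi\rangle=(1+|\xi|^2)^{1/2}$. The closed interval with endpoints $s,t$, in either order, is $[s,t]$. For $\tau\ge1$ put $\nabla_\tau u=(\tau u,\nabla u)$ and $\eta_\tau=\tau^n\eta(\tau\,\cdot)$, where $\eta\in C_c^\infty(B_1)$ is a fixed radial probability density. A solution of \eqref{pde} in an open set means the continuous representative of an $H^1_{\rm loc}$ weak solution. We use the Caccioppoli and De Giorgi--Nash--Moser estimates without comment.

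\begin{itemize}
\item $\tilde H^r(\R^n)$ is the Hilbert space with norm $\|\varpi\hat u\|$, where $\varpi(\xi)=\prod_{j=1}^n\langle\xi_j\rangle^r$. The space $\tilde H^r(Q)$ consists of restrictions to $Q$, with the quotient norm. Its elements are all bounded if and only if $r>1/2$.
\item $\mathscr V_\epsilon(Q)$ is the set of positive functions $\sigma$ such that
\begin{equation}\label{V}
|\log\sigma(x)-\log\sigma(y)|\le\sum_{j=1}^n|g(x_j)-g(y_j)|,\qquad x,y\in Q,
\end{equation}
for some bounded nondecreasing $g:\R\to\R$ with $g(s+)-g(s-)\le\epsilon$ for all $s$.
\end{itemize}

A right-continuous function of bounded Hardy--Krause variation on a box containing $Q$ has the form $\sigma(x)=\mathfrak m(\{z:z_j\le x_j\text{ for all }j\})$ with a finite signed measure $\mathfrak m$ \cite{AD}. If $\sigma\ge\sigma_0>0$ in $Q$, then \eqref{V} holds with $g(s)=\sigma_0^{-1}\sum_j|\mathfrak m|(\{z_j\le s\})$. Hence $\sigma\in\mathscr V_\epsilon(Q)$ whenever
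\begin{equation}\label{HK}
|\mathfrak m|(\{z_j=s\})\le\epsilon\sigma_0/n\qquad\text{for all }j\text{ and }s.
\end{equation}

\subsection{EIT Optimal Control Problem}\label{sec:ocp}

We use the complete electrode model \cite{SCI} with a fixed contact impedance $Z>0$. Let $E_1,\dots,E_m$ be disjoint nonempty open subsets of $S$, with surface measures $|E_l|$. Voltages $U\in\R^m$ produce the potential $u\in H^1(Q)$ and the currents $I_l$ given by
\begin{equation}\label{cem}
\int_Q\sigma\nabla u\cdot\nabla\varphi+\frac1Z\sum_{l=1}^m\int_{E_l}(u-U_l)\varphi=0\quad\forall\varphi\in H^1(Q),\qquad I_l=\int_{E_l}\frac{U_l-u}Z.
\end{equation}
Write $I_l=\sum_qI_{lq}(\sigma)U_q$, and let $(I^*_{lq})$ be the measured matrix. We minimize
\begin{equation}\label{cost}
\mathcal J(\sigma)=\sum_{l,q=1}^m\frac{|I_{lq}(\sigma)-I^*_{lq}|^2}{|E_l||E_q|}
\quad\text{on}\quad
\mathscr F^R=\{\sigma:\|\sigma\|_{\tilde H^r(Q)}\le R,\ \sigma\ge\sigma_0\},
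\end{equation}
where $R,\sigma_0>0$. This is a variant of the problem in \cite{AS}, with prescribed voltages and a full set of measurements.

\section{Main Results}\label{sec:main}

\begin{theorem}\label{main}
For each $n\ge3$ there is $\epsilon_n>0$ with the following property. Let $Q\subset\R^n$ be a bounded Lipschitz domain, and let each of $\sigma_1,\sigma_2$ satisfy one of the conditions
\begin{itemize}
\item[\rm(A)] $\sigma\in\tilde H^r(Q)$ for some $r>1/2$, and $\inf_Q\sigma>0$;
\item[\rm(B)] $\sigma\in\mathscr V_{\epsilon_n}(Q)$.
\end{itemize}
If $\Lambda_{\sigma_1}=\Lambda_{\sigma_2}$, then $\sigma_1=\sigma_2$ almost everywhere in $Q$.
\end{theorem}

Condition (A) involves no smallness. Condition (B) restricts each individual jump, but neither the number of jumps nor the total variation. In particular, \eqref{HK} is automatic when $\mathfrak m$ has a density in $L_1$.

\begin{corollary}\label{conv}
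Let $n\ge3$ and $r>1/2$. Consider a sequence of electrode systems with
\[
\max_l\operatorname{diam}E_l\to0,\qquad \Big|S\setminus\bigcup_lE_l\Big|\to0,
\]
and let $\mathcal J_k$ be the corresponding functionals \eqref{cost}. Assume that the true conductivity $\sigma_*$ belongs to $\mathscr F^R$ and that the data error $\mathcal J_k(\sigma_*)$ tends to zero. If $\sigma^k\in\mathscr F^R$ and $\mathcal J_k(\sigma^k)-\inf_{\mathscr F^R}\mathcal J_k\to0$, then the whole sequence $\sigma^k$ converges to $\sigma_*$, weakly in $\tilde H^r(Q)$ and uniformly on $\overline Q$.
\end{corollary}

\section{Preliminary Results}\label{sec:prelim}

In this section $\sigma$ satisfies (A) or (B), and $h=\frac12\log\sigma$. In case (A) we decrease $r$ so that $1/2<r<1$. We take $\epsilon_n\le1/n$, and impose further restrictions, depending only on $n$, in Lemmas \ref{lemB} and \ref{glue}.

\begin{lemma}\label{ext}
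The conductivity extends to $\R^n$ so that $h$ is bounded and continuous at almost every point, and
\begin{equation}\label{V2}
|h(x)-h(y)|^2\le\sum_j\mu([x_j,y_j])\qquad\text{whenever $|x-y|$ is sufficiently small}.
\end{equation}
Here $\mu$ is a finite measure on $\R$ whose atoms have mass at most $\epsilon_n$. Moreover, $h\in\tilde H^r(\R^n)$ in case {\rm(A)}, while in case {\rm(B)}
\begin{equation}\label{V1}
|h(x)-h(y)|\le\sum_j\mu([x_j,y_j]),\qquad x,y\in\R^n.
\end{equation}
\end{lemma}

\begin{proof}
In case (B), extend $\log\sigma$ by $\inf_{y\in Q}\big(\log\sigma(y)+\sum_j|g(x_j)-g(y_j)|\big)$. This preserves \eqref{V}, so the extension is bounded and is continuous off countably many hyperplanes. Take $\mu=dg$. All sufficiently short intervals have measure at most $2\epsilon_n$. Thus $|h(x)-h(y)|\le1$ for nearby points, and \eqref{V1} implies \eqref{V2}.

In case (A), the inequality $\varpi^{-2}*\varpi^{-2}\le C\varpi^{-2}$ and the Cauchy--Schwarz inequality show that $\tilde H^r(\R^n)$ is a Banach algebra. Its characters are point evaluations. Indeed, a character has the form $u\mapsto\int\hat u\gamma$ with $\gamma(\xi+\xi')=\gamma(\xi)\gamma(\xi')$ a.e.\ and $\gamma/\varpi\in L_2$, up to normalization, which forces $\gamma=e^{ix\cdot\xi}$ with $x$ real. Take any extension of $\sigma$ in $\tilde H^r(\R^n)$. It is continuous, hence positive near $\overline Q$. Replacing it by $1+\chi(\sigma-1)$ with a suitable cutoff $\chi$, we make it uniformly positive with $\sigma-1\in\tilde H^r(\R^n)$. The holomorphic functional calculus gives $h\in\tilde H^r(\R^n)$.

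As a function of $x_j$, $h$ belongs to $H^r(\R;\tilde H^r(\R^{n-1}))$, and $\tilde H^r(\R^{n-1})\hookrightarrow L_\infty$. Therefore
\[
\gamma_j(s)=\int_\R\frac{\big\|h|_{x_j=s}-h|_{x_j=t}\big\|_{L_\infty}^2}{|s-t|^{1+2r}}\,dt
\]
is integrable. For $|s-t|\le1$, the fractional Morrey inequality on $[s,t]$ gives $\|h|_{x_j=s}-h|_{x_j=t}\|_{L_\infty}^2\le C\int_{[s,t]}\gamma_j$. This proves \eqref{V2} with $d\mu=C\sum_j\gamma_j\,ds$.
\end{proof}

Fix this extension and an open ball $B\supset\overline Q$. For $\theta\in\R^n$ with $\tau=|\theta|\ge1$, put $\|u\|_\theta=\|e^{\theta\cdot x}\nabla_\tau u\|_{L_2(B)}$.

\begin{definition}
A unit vector $\omega$ is \emph{admissible} for $\sigma$ if there are $C,\tau_0$ such that, for $\theta=\tau\omega$, $\tau\ge\tau_0$ and $u\in H^1_0(B)$,
\begin{equation}\label{carl}
\|u\|_\theta\le C\tau\sup\Big\{\Big|\int_B\sigma\nabla u\cdot\nabla\varphi\Big|:\varphi\in H^1(B),\ \|\varphi\|_{-\theta}\le1\Big\}.
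\end{equation}
\end{definition}

To prove \eqref{carl}, set $h_\tau=\eta_\tau*h$ and $f=e^{2(h-h_\tau)}-1$, and substitute
\[
u=e^{-h_\tau-\theta\cdot x}v,\qquad\varphi=e^{-h_\tau+\theta\cdot x}v'.
\]
Since $|\nabla h_\tau|\le C\tau$, the quantities $|\nabla_\tau v|$ and $|\nabla_\tau v'|$ are comparable to $e^{\theta\cdot x}|\nabla_\tau u|$ and $e^{-\theta\cdot x}|\nabla_\tau\varphi|$. For compactly supported $u$, one integration by parts gives
\begin{gather}
\int\sigma\nabla u\cdot\nabla\varphi=\mathcal P(v,v')+\mathcal R(v,v'),\qquad
\mathcal P(v,v')=\int(\nabla v-\theta v)\cdot(\nabla v'+\theta v'),\label{liou}\\
\mathcal R(v,v')=\int f(\nabla v-\theta v)\cdot(\nabla v'+\theta v')-f\nabla h_\tau\cdot\nabla(vv')+\big(\Delta h_\tau+(1+f)|\nabla h_\tau|^2\big)vv'.\nonumber
\end{gather}
The form $\mathcal P$ has symbol
\[
p(\xi)=\sum_j(\xi_j+i\theta_j)^2=|\xi|^2-\tau^2+2i\theta\cdot\xi.
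\]
It vanishes simply on a sphere of codimension two, so $1/p$ is locally integrable. The form $\mathcal R$ is a linear combination, with bounded constant factors, of integrals $\int a\,Dv\,D'v'$. Here $D,D'\in\{\tau,\partial_1,\dots,\partial_n\}$, and $a$ is one of
\begin{equation}\label{coef}
f,\qquad\tau^{-1}f\,\partial_jh_\tau,\qquad\tau^{-2}\Delta h_\tau,\qquad\tau^{-2}(1+f)|\nabla h_\tau|^2.
\end{equation}

\begin{lemma}\label{lemA}
In case {\rm(A)}, almost every unit vector is admissible.
\end{lemma}

\begin{proof}
Choose $\beta\in(0,1)$ with $r+\beta/2>1$. By Fubini's theorem, almost every $\omega$ has nonzero components and satisfies
\begin{equation}\label{good}
\int|\hat h|^2\varpi^2\Big(\frac{|\xi|}{|\xi\cdot\omega|}\Big)^\beta d\xi<\infty.
\end{equation}
Fix such an $\omega$. We have $\langle\xi\rangle^{2r}\varpi^{-2}\le C\sum_j\prod_{l\ne j}\langle\xi_l\rangle^{-2r}$. Hence the integral of $\langle\xi\rangle^{2r}\varpi^{-2}$ over any hyperplane $\xi\cdot\omega=s$ is at most $C\sum_j|\omega_j|^{-1}$. Plancherel's theorem on a line and the Cauchy--Schwarz inequality give, for $\hat a\in L_1$,
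\begin{equation}\label{line}
|a|_\omega^2:=\sup_x\int_\R|a(x+t\omega)|^2dt\le C\int_\R\Big(\int_{\xi\cdot\omega=s}|\hat a|\Big)^2ds\le C\int|\hat a|^2\varpi^2\langle\xi\rangle^{-2r}d\xi.
\end{equation}

Put $W=|h-h_\tau|+\tau^{-1}|\nabla h_\tau|$. The Fourier transforms of $h-h_\tau$ and $\tau^{-1}\nabla h_\tau$ are bounded by $C(|\xi|/\tau)^r|\hat h|$. Thus $|W|_\omega\le C\tau^{-r}$. Each coefficient \eqref{coef} is a sum of terms of two kinds:
\[
\text{(i)}\quad|a|\le CW^2,\qquad\qquad\text{(ii)}\quad|\hat a|\le C\min\{1,|\xi|/\tau\}^2|\hat h|.
\]
The terms of kind (ii) are $2(h-h_\tau)$ and $\tau^{-2}\Delta h_\tau$. For both kinds, $|a|_\omega\le C\tau^{-r}$, and $\|a\|_{L_\infty}\to0$ as $\tau\to\infty$ because $\hat h\in L_1$. For kind (ii), let $a_N$ be the part of $a$ with frequencies $|\xi\cdot\omega|\le2N$. Since $|\hat a|\le C(|\xi|/\tau)^{r+\beta/2}|\hat h|$, estimates \eqref{line} and \eqref{good} yield
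\begin{equation}\label{aN}
|a_N|_\omega\le C\tau^{-r}(N/\tau)^{\beta/2}.
\end{equation}

Let $\|v\|_X=\|(|p|+\tau)^{1/2}\hat v\|$. Decompose frequency space into $\{|\xi\cdot\omega|\le1\}$, the sets $\{N/2<|\xi\cdot\omega|\le N\}$ for dyadic $2\le N<\tau$, and the remainder. Denote the corresponding projections by $\Pi_1$, $\Pi_N$ and $\Pi_\tau$. Since $|p|\ge2\tau|\xi\cdot\omega|$ everywhere, and $|p|\ge\frac34|\xi|^2$ for $|\xi|\ge2\tau$,
\begin{equation}\label{X}
\|\nabla_\tau v\|\le C\tau^{1/2}\|v\|_X,\qquad\|\Pi_NDv\|\le C(\tau/N)^{1/2}\|v\|_X.
\end{equation}
For $N<\tau$, Bernstein's inequality bounds the supremum of $\Pi_NDv$ on each line parallel to $\omega$ by $CN^{1/2}$ times its $L_2$ norm on that line. Consequently, for $M\le N$, the integral $\int a\,\Pi_MDv\,\Pi_ND'v'$ is bounded by $C\|v\|_X\|v'\|_X$ times
\[
\begin{array}{ll}
\|a\|_{L_\infty}&\text{if }M=N=\tau,\\[2pt]
\tau^{1/2}|a|_\omega\le C\tau^{1/2-r}&\text{if }M<N=\tau,\\[2pt]
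\tau|W|_\omega^2\le C\tau^{1-2r}&\text{if $N<\tau$ and $a$ is of kind (i)},\\[2pt]
\tau N^{-1/2}|a_N|_\omega\le C\tau^{1-r-\beta/2}&\text{if $N<\tau$ and $a$ is of kind (ii)}.
\end{array}
\]
In the last line the frequency supports allow us to replace $a$ by $a_N$ and use \eqref{aN}. The case $M>N$ is symmetric. There are $O(\log^2\tau)$ pairs, and the first line occurs once. Hence $|\mathcal R(v,v')|\le o(1)\|v\|_X\|v'\|_X$.

By \cite[Lemma 2.2]{HT}, for fixed $\chi\in C_c^\infty(\R^n)$ and uniformly in large $\tau$,
\[
\|\chi v\|_X\le C\big\||p|^{1/2}\hat v\big\|,\qquad\big\||p|^{-1/2}\widehat{\chi F}\big\|\le C\big\|(|p|+\tau)^{-1/2}\hat F\big\|.
\]
(The symbol used there differs from $-p$ by a translation.) Take $\chi=1$ near $\overline B$ and $\hat F=p\hat v$. For $v\in H^1_0(B)$ this gives $\|v\|_X\le C\sup_{\|v'\|_X\le1}|\mathcal P(v,v')|$. For large $\tau$ the same holds with $\mathcal P+\mathcal R$ in place of $\mathcal P$. Now \eqref{liou} and \eqref{X} imply \eqref{carl}.
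\end{proof}

In case (B) there is no power of $\tau$ to spare, so we need a bound for $1/p$ without logarithmic loss. Put $\|\phi\|_{(j)}=\int_\R\|\phi\|_{L_2(\{x_j=s\})}\,ds$.

\begin{lemma}\label{trace}
Let $|\theta_q|\ge\tau/(3\sqrt n)$ for all $q$. For compactly supported $\phi,\phi'\in L_2(\R^n)$ and all $j,l$,
\[
\Big|\int_{[-3\tau,3\tau]^n}\frac{\hat\phi\,\overline{\hat\phi'}}{p}\,d\xi\Big|\le\frac{C(n)}\tau\|\phi\|_{(j)}\|\phi'\|_{(l)}.
\]
\end{lemma}

\begin{proof}
By scaling and reflection, assume $\tau=1$ and $\theta_l>0$. Slice $\phi$ by the hyperplanes $x_j=s$ and $\phi'$ by $x_l=s'$. It suffices to prove
\[
\Big|\int_{[-3,3]^n}e^{-is\xi_j+is'\xi_l}\frac{\alpha\overline{\alpha'}}p\,d\xi\Big|\le C\|\alpha\|\|\alpha'\|
\]
for $\alpha,\alpha'\in L_2\cap L_\infty(\R^{n-1})$, independent of $\xi_j$ and $\xi_l$ respectively. Factor
\[
p=(\xi_l+i\theta_l-\lambda)(\xi_l+i\theta_l+\lambda),\qquad\lambda^2=-\sum_{q\ne l}(\xi_q+i\theta_q)^2,\quad\im\lambda\ge0.
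\]
Here $|\lambda|\le C$. Since $\{p=0\}$ has codimension two, $\lambda-i\theta_l\notin\R$ for almost all $(\xi_q)_{q\ne l}$.

Let $j=l$. As functions of $\xi_l$, the reciprocals of the two factors are Fourier transforms of one-sided exponentials. The first exponential is bounded by $C$, and the second has $L_1$ norm at most $C/\theta_l$. Hence $|\int_\R e^{it\xi_l}p^{-1}d\xi_l|\le C$ for all $t$. The part $|\xi_l|>3$ of this integral is also bounded. The claim follows by the Cauchy--Schwarz inequality.

Let $j\ne l$, and fix all variables except $\xi_j,\xi_l$. Where $\im\lambda\le\theta_l/2$, the kernel $1/p$ is bounded. Elsewhere $|\lambda|\ge\theta_l/2$ and
\[
\frac1p=\frac1{2\lambda}\,\frac1{\xi_l-(\lambda-i\theta_l)}+O(1).
\]
It remains to estimate in $L_2(d\xi_j)$ the Cauchy integral of $e^{is'\xi_l}\alpha\mathbf 1_{[-3,3]}(\xi_l)$ at the point $\lambda(\xi_j)-i\theta_l$. Taking imaginary parts in the formula for $\lambda^2$ gives
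\[
C|\lambda(\xi_j)-\lambda(\xi_j')|\ge2|\theta_j||\xi_j-\xi_j'|.
\]
Thus the image of $d\xi_j$ under $\lambda-i\theta_l$ gives mass at most $C\rho$ to every disc of radius $\rho$. By Carleson's embedding theorem \cite[Chapter II]{G}, the Cauchy integral is bounded from $L_2(\R)$ to $L_2$ of any such measure in either open half-plane. This proves the claim.
\end{proof}

\begin{lemma}\label{lemB}
If $\epsilon_n$ is small enough, then in case {\rm(B)} every unit vector with $\min_j|\omega_j|\ge1/(2\sqrt n)$ is admissible.
\end{lemma}

\begin{proof}
Choose $\ell\le1/8$ so that intervals of length $8\ell$ have $\mu$-measure at most $2\epsilon_n$. We first prove \eqref{carl} with $B$ replaced by a ball $b=B_{3\ell}(c)$, uniformly for $\theta$ as in Lemma \ref{trace} and $\tau\ge1/\ell$. Put
\[
W_j(s)=\big(\mu([s-\tau^{-1},s+\tau^{-1}])+\epsilon_n/\tau\big)\mathbf 1_{|s-c_j|<3\ell},\qquad W(x)=\sum_jW_j(x_j),
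\]
and $[v]=\|W^{1/2}\nabla_\tau v\|_{L_2(b)}$. Then $\|W_j\|_{L_\infty}\le3\epsilon_n$ and $\|W_j\|_{L_1}\le5\epsilon_n/\tau$. By \eqref{V1}, the coefficients \eqref{coef} are bounded by $C(n)W$ in $b$. Thus, for $v\in H^1_0(b)$,
\begin{equation}\label{RB}
|\mathcal R(v,v')|\le C(n)[v][v'].
\end{equation}
We claim that
\begin{equation}\label{PB}
[v]\le C(n)\epsilon_n\sup_{[v']\le1}|\mathcal P(v,v')|.
\end{equation}
By the Riesz theorem, $\mathcal P(v,v')=\int_bW^{1/2}\mathbf F\cdot\nabla_\tau v'$, where $\|\mathbf F\|$ equals this supremum. So each component of $\nabla_\tau v$ is obtained from $W^{1/2}\mathbf F$ by multipliers $P(\tau,\xi)/p(\xi)$, with $P$ a quadratic monomial. We must bound the forms of these multipliers on pairs $W^{1/2}F$, $W^{1/2}F'$, where $F,F'$ are unit vectors of $L_2(b)$.

A smooth cutoff splits $P/p$ into a bounded multiplier and $\tau^2\gamma(\xi/\tau)/p(\xi)$, where $\gamma\in C_c^\infty(B_3)$ is fixed. The bounded multiplier contributes at most $C\|W\|_{L_\infty}\le C\epsilon_n$. For the other part, write $W^{1/2}F=\sum_jW_j^{1/2}F_j$ with $|F_j|\le|F|$, and similarly for $F'$. Then $\|W_j^{1/2}F_j\|_{(j)}\le(5\epsilon_n/\tau)^{1/2}$. The multiplier $\gamma(\xi/\tau)$ has a kernel of bounded $L_1$ norm, so it is bounded in $\|\cdot\|_{(j)}$. By Lemma \ref{trace}, this part also contributes at most $C\epsilon_n$. This proves \eqref{PB}.

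For small $\epsilon_n$, \eqref{RB} allows us to replace $\mathcal P$ by $\mathcal P+\mathcal R$ in \eqref{PB}. Since $W\ge\epsilon_n/\tau$ in $b$, the local version of \eqref{carl} follows.

Now let $\theta=\tau\omega$ and $u\in H^1_0(B)$, and denote the supremum in \eqref{carl} by $\Sigma$. Cover $\overline B$ by finitely many balls $B_\ell(c)$. Take $\chi\in C_c^\infty(B_{3\ell}(c))$ equal to one on $B_{2\ell}(c)$. We have
\begin{equation}\label{comm}
\int\sigma\nabla(\chi u)\cdot\nabla\varphi=\int\sigma\nabla u\cdot\nabla(\chi\varphi)+\int\sigma\nabla\chi\cdot(u\nabla\varphi-\varphi\nabla u),
\end{equation}
and the last integrand is at most $C\tau^{-1}|\nabla_\tau u||\nabla_\tau\varphi|$. Given $A>0$ and $\tau\ge\tau_0(A)$, apply the local estimate to $\chi u$ with $\theta_c=\theta+2Ac$:
\[
\|e^{\theta_c\cdot x}\nabla_\tau u\|_{L_2(B_\ell(c))}\le C_A\tau\Sigma+C\|e^{\theta_c\cdot x}\nabla_\tau u\|_{L_2(|x-c|\ge2\ell)}.
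\]
Here $C$ is independent of $A$. Let $Y=e^{\theta\cdot x+A|x|^2}\nabla_\tau u$. Since $2c\cdot x-|c|^2=|x|^2-|x-c|^2$, we obtain
\[
\|Y\|_{L_2(B_\ell(c))}\le C_A'\tau\Sigma+Ce^{-3A\ell^2}\|Y\|.
\]
Summing over $c$ and fixing $A$ large proves \eqref{carl}.
\end{proof}

The last result of this section gives unique continuation across surfaces whose normal has no zero component.

\begin{lemma}[Unique Continuation]\label{ucp}
There are $\epsilon_0,c_0>0$, depending only on $n$, with the following property. Assume \eqref{V2}. Let $x^0\in\R^n$, and let $\nu$ be a unit vector with $\nu_j\ne0$ and $\mu(\{x_j^0\})\le\epsilon_0\nu_j^4$ for all $j$. Put
\[
\mathcal E_\rho=\Big\{x:\sum_j\nu_j^2(x_j-x_j^0)^2<\rho^2\Big\}.
\]
Then, for all sufficiently small $\rho$, every solution in $\mathcal E_\rho$ which vanishes where $\nu\cdot(x-x^0)>c_0\rho$ vanishes in $\mathcal E_{c_0\rho}$.
\end{lemma}

\begin{proof}
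Let $\mu_j$ be the restriction of $\mu$ to the projection of $\mathcal E_{2\rho}$ on the $j$-th axis. For small $\rho$ its mass is at most $2\epsilon_0\nu_j^4$. Translate and dilate so that $x^0=0$ and $\rho=1$. Put $K=1/(16\sqrt n)$ and $\kappa=K/16$, and fix $c_0$ with $(4+2\sqrt n)c_0<\kappa/16$. A constant $A=A(n)\ge1$ will be chosen below, and $\epsilon_0$ is defined by $2\pi\sqrt nA^2\epsilon_0=c_0$. For large $\tau$ set
\begin{gather*}
b_j(s)=A^2\tau^2\nu_j^{-2}\int\sech\big(\nu_j\tau(s-t)\big)\,d\mu_j(t),\qquad\psi_j''=b_j,\quad\psi_j(0)=\psi_j'(0)=0,\\
\Phi=\tau\Big(\nu\cdot x+K(\nu\cdot x)^2-\kappa\sum_j\nu_j^2x_j^2\Big)+\sum_j\psi_j(x_j),\qquad E^2=K\tau+\sum_j\nu_j^2b_j(x_j).
\end{gather*}
Since $\int_\R\sech=\pi$ and $|\sech''|\le\sech$, we have $|\psi_j'|\le c_0\tau|\nu_j|/\sqrt n$ and $|b_j''|\le\tau^2\nu_j^2b_j$. In $\mathcal E_1$ it follows that
\[
|\partial_j\Phi-\tau\nu_j|\le\tfrac14\tau|\nu_j|,\qquad\Big|\sum_j\psi_j\Big|\le c_0\tau,\qquad E\le\tau,\qquad|\Delta(E^2)|\le\tau^2E^2.
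\]

Let $v\in C_c^\infty(\mathcal E_1)$ be real, and let $\mathcal S=\Delta+|\nabla\Phi|^2$ be the symmetric part of $e^\Phi\Delta e^{-\Phi}$. Integration by parts gives
\[
\|e^\Phi\Delta(e^{-\Phi}v)\|^2\ge\|\mathcal Sv\|^2+4\int\big(\Phi''(\nabla v,\nabla v)+\Phi''(\nabla\Phi,\nabla\Phi)v^2\big)-\int(\Delta^2\Phi)v^2.
\]
We have $\Phi''\ge2\tau K\,\nu\otimes\nu-2\tau\kappa I+\operatorname{diag}(b_j)$ and $\|\nabla v\|^2\le2\tau^2\|v\|^2+\tau^{-2}\|\mathcal Sv\|^2$. Therefore the right-hand side is at least $\frac12\|\mathcal Sv\|^2+\tau^2\|Ev\|^2$. Also,
\[
\|E\nabla v\|^2=\int\big(E^2|\nabla\Phi|^2+\tfrac12\Delta(E^2)\big)v^2-\int E^2v\,\mathcal Sv\le C\tau^2\|Ev\|^2+\|\mathcal Sv\|^2.
\]
Hence $\|Ee^\Phi\nabla_\tau w\|\le C\|e^\Phi\Delta w\|$ for $w\in C_c^\infty(\mathcal E_1)$.

Next let $w\in H^1$ satisfy $\Delta w=\dv F+F_0$, with $w,F,F_0$ supported in $\mathcal E_{1/2}$. We claim that
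\begin{equation}\label{divcarl}
\|Ee^\Phi\nabla_\tau w\|\le C(n)\big\|e^\Phi(\tau|F|+|F_0|)\big\|.
\end{equation}
The function $\Phi$ varies by $O(1)$ over distances $O(1/\tau)$. So any $L_2$ bound for a convolution with kernel supported in $\overline B_{1/\tau}$ persists with the weight $e^\Phi$, by decomposition into cubes of side $1/\tau$. This and the previous estimate give the required bound for $\eta_\tau*w$. Further, $w-\eta_\tau*w=\gamma_\tau*\Delta w$, where $\gamma_\tau=\Gamma-\eta_\tau*\Gamma$ and $\Gamma$ is the fundamental solution of $\Delta$. By the mean value property $\gamma_\tau$ is supported in $\overline B_{1/\tau}$, and $|\hat\gamma_\tau|\le C(\tau^2+|\xi|^2)^{-1}$. Together with $E\le\tau$, this bounds $w-\eta_\tau*w$ and proves \eqref{divcarl}.

Let $u$ be a solution as in the statement. Since $\sigma=(1+f)e^{2h_\tau}$,
\[
\Delta u=-\dv(f\nabla u)-2(1+f)\nabla h_\tau\cdot\nabla u.
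\]
By \eqref{V2} and the definition of $b_j$, we have $\tau|f|+|(1+f)\nabla h_\tau|\le C(n)E/A$. Apply \eqref{divcarl} to $\chi u$, where $\chi\in C_c^\infty(\mathcal E_{1/2})$ equals one on $\mathcal E_{1/4}$. Choose $A$ so large that the terms containing $\nabla(\chi u)$ are absorbed. We obtain
\[
\|Ee^\Phi\nabla_\tau(\chi u)\|\le C\tau\big\|e^\Phi(|u|+|\nabla u|)\big\|_{L_2(\mathcal E_{1/2}\setminus\mathcal E_{1/4})}.
\]
On the support of the right-hand integrand, $\Phi\le\tau(3c_0-\kappa/16)$. In $\mathcal E_{c_0}$ we have $\Phi\ge-\tau(2\sqrt n+1)c_0$. By the choice of $c_0$, letting $\tau\to\infty$ gives $u=0$ in $\mathcal E_{c_0}$.
\end{proof}

\section{Locality Theorem and Uniqueness of the Conductivity}\label{sec:proof}

Let $\sigma_1,\sigma_2$ be as in Theorem \ref{main}, with $\Lambda_{\sigma_1}=\Lambda_{\sigma_2}$. Extend each by Lemma \ref{ext}; the extensions need not agree outside $Q$. By Lemmas \ref{lemA} and \ref{lemB} there is a set of $2^n$ unit vectors
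\[
\Omega=\{(\pm\omega_1^0,\dots,\pm\omega_n^0)\},\qquad\omega_j^0\ge1/(2\sqrt n),
\]
all admissible for both conductivities. Put $L_i=-\dv(\sigma_i\nabla\,\cdot)$, and let $\mathscr S_i(O)$ be the space of solutions of $L_iu=0$ in an open set $O$.

For $u\in\mathscr S_1(Q)\cap H^1(Q)$, let $Tu\in\mathscr S_2(Q)\cap H^1(Q)$ have the same trace. Then $T$ is a linear bijection, $T1=1$, and \eqref{dn} gives
\begin{equation}\label{flux}
\int_Q\sigma_1\nabla u\cdot\nabla\varphi=\int_Q\sigma_2\nabla Tu\cdot\nabla\varphi,\qquad\varphi\in H^1(Q).
\end{equation}
Thus, for $z\in\mathscr S_2(Q)\cap H^1(Q)$, the function $w=T^{-1}z-z\in H^1_0(Q)$, extended by zero, satisfies
\begin{equation}\label{weq}
\int\sigma_1\nabla w\cdot\nabla\varphi=\int_Q(\sigma_2-\sigma_1)\nabla z\cdot\nabla\varphi
\end{equation}
for all $\varphi\in H^1(\R^n)$. The next lemma solves \eqref{weq} when $z$ is given only in a half-space.

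\begin{lemma}\label{half}
Let $\omega\in\Omega$ and $t=\omega\cdot x-a$, where the hyperplane $t=0$ meets $B$. Let $z$ be an $H^1$ solution of $L_2z=0$ in $B\cap\{t>0\}$. There is a unique $w\in H^1_{\rm loc}(\{t>0\})$ which vanishes outside $\overline Q$ and satisfies \eqref{weq} for $\varphi\in C_c^\infty(\{t>0\})$. Moreover, with $C$ independent of $a$,
\begin{equation}\label{poly}
\|w\|_{H^1(\{t>2\rho\})}\le C\rho^{-4}\|z\|_{H^1(B\cap\{t>0\})},\qquad0<\rho\le1.
\end{equation}
\end{lemma}

\begin{proof}
Let $\chi=\chi(t)$ vanish for $t\le\rho/2$ and equal one for $t\ge\rho$, with $|\nabla\chi|\le C/\rho$. If $w$ is the difference of two solutions, then \eqref{carl} and \eqref{comm} give $\|e^{\tau(t-\rho)}\nabla_\tau(\chi w)\|=O(\tau)$. Letting $\tau\to\infty$ and then $\rho\to0$ proves uniqueness. The same argument applies in every parallel half-space.

For existence, let $z$ have norm one. By \eqref{comm}, for $\varphi\in H^1_0(B)$,
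\[
\Big|\int\sigma_2\nabla(\chi z)\cdot\nabla\varphi\Big|\le C\rho^{-1}\|e^{-\tau(t-\rho)}\nabla_\tau\varphi\|.
\]
Estimate \eqref{carl} for $-\omega$ and the Hahn--Banach theorem provide, for $\tau=\tau_0,\tau_0+1,\dots$, functions $v_\tau\in H^1(B)$ such that
\[
L_2v_\tau=L_2(\chi z)\ \text{ in }B,\qquad\|e^{\tau(t-\rho)}\nabla_\tau v_\tau\|_{L_2(B)}\le C\tau/\rho.
\]
The functions $z_\tau=\chi z-v_\tau$ are solutions in all of $B$, and they converge to $z$ in $H^1(B\cap\{t>2\rho\})$. Put $w_\tau=T^{-1}z_\tau-z_\tau$ in $Q$, extended by zero. Then $\|w_{\tau_0}\|_{H^1}\le C/\rho$. Since $t$ is bounded in $B$, \eqref{weq} and \eqref{carl} give
\[
\|e^{\tau(t-\rho)}\nabla_\tau(w_{\tau+1}-w_\tau)\|\le C\tau\|e^{\tau(t-\rho)}\nabla_\tau(v_{\tau+1}-v_\tau)\|_{L_2(B)}\le C\tau^2/\rho.
\]
As $\sum_\tau\tau^2e^{-\tau\rho}\le C\rho^{-3}$, the sequence $w_\tau$ converges in $H^1(\{t>2\rho\})$. The limit satisfies \eqref{weq} there, as well as \eqref{poly}. By uniqueness, the limits for different $\rho$ agree.
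\end{proof}

Let $G$ be the Dirichlet Green function of $L_2$ in $B$. We use two standard facts \cite{GW}. First,
\begin{equation}\label{green}
\|G(\cdot,y)\|_{H^1(B\setminus B_\rho(y))}\le C\rho^{1-n/2}.
\end{equation}
Second, if $F\in H^{-1}(B)$ vanishes in an open set $O$, then the solution $v\in H^1_0(B)$ of $L_2v=F$ satisfies
\begin{equation}\label{repr}
v(y)=\langle F,G(\cdot,y)\rangle,\qquad y\in O.
\end{equation}
For $y\in B$, apply Lemma \ref{half} to $z=G(\cdot,y)$ and let $a$ decrease to $\omega\cdot y$. This defines a function $w_\omega(\cdot,y)$ on $\{x:\omega\cdot(x-y)>0\}$. We must show that these functions fit together. Lemma \ref{ucp} excludes some normals, so we apply it in whichever of the variables $x,y$ has a permitted one.

\begin{lemma}\label{glue}
If $\epsilon_n\le\epsilon_0(6\sqrt n)^{-4}$, then the functions $w_\omega(\cdot,y)$, $\omega\in\Omega$, agree on their common domains.
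\end{lemma}

\begin{proof}
Given $x\ne y$, we can pass from any $\omega\in\Omega$ to a fixed maximizer of $\omega\cdot(x-y)$ by changing one sign at a time, without decreasing $\omega\cdot(x-y)$. So it suffices to compare $\omega$ and $\omega'$ which differ in one sign, say $\omega_1=-\omega_1'>0$. Put
\[
d(x,y)=\sum_{j\ge2}\omega_j(x_j-y_j)-\omega_1|x_1-y_1|.
\]
The difference $\mathcal D=w_\omega-w_{\omega'}$ is defined on $\{(x,y)\in B\times B:d(x,y)>0\}$. By \eqref{weq} it solves $L_1\mathcal D=0$ in $x$, and we take its representative continuous in $x$.

It also solves $L_2\mathcal D=0$ in $y$. To see this, fix $(x,y^0)$ in its domain. Choose two open half-spaces with inner normals $\omega,\omega'$ which contain $x$ and have positive distance from $y^0$. Let $O'$ be their union, intersected with $B$. For an $H^1$ solution $z$ in $O'$, Lemma \ref{half} gives two functions whose difference is a solution near $x$. Its value at $x$ is a bounded linear functional of $z\in H^1(O')$. By the Hahn--Banach theorem and uniqueness in Lemma \ref{half}, $\mathcal D(x,y)=\langle F,G(\cdot,y)\rangle$ for $y$ near $y^0$, where $F\in H^{-1}(B)$ vanishes near $y^0$. The assertion follows from \eqref{repr}.

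If $x\notin\overline Q$, then $\mathcal D=0$. If $y\notin\overline Q$, then by uniqueness both $w_\omega$ and $w_{\omega'}$ equal $T^{-1}z-z$ with $z=G(\cdot,y)|_Q$. Hence the closure $\mathcal Z$ of $\{\mathcal D\ne0\}$ lies in $\overline Q\times\overline Q$.

Suppose that $\mathcal D\ne0$ at some point, and choose $\delta>0$ with $d>6\delta$ there. Let $\mu^1,\mu^2$ be the measures of Lemma \ref{ext} for $\sigma_1,\sigma_2$. There is a smooth function $\psi$ on the projection of $B$ to the first axis such that
\[
|\psi|\le\delta,\qquad0<\psi'\le1,\qquad\mu^i(\{s\})\le\epsilon_0(\psi'(s)/3)^4\quad\text{for all $s$ and }i=1,2.
\]
Indeed, start with $\psi'$ equal to a small positive constant. Only finitely many atoms violate the last condition, and we raise $\psi'$ to one on very short intervals around them. Set
\[
\Psi(x,y)=\sum_{j\ge2}\omega_j(x_j-y_j)-\omega_1\sqrt{(x_1-y_1)^2+\delta^2}+\psi(x_1)+\psi(y_1).
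\]
Since $|\Psi-d|\le3\delta$, the maximum of $\Psi$ on $\mathcal Z$ is attained at a point $(x^0,y^0)$ with $d>0$. At that point
\[
\partial_{x_1}\Psi+\partial_{y_1}\Psi=\psi'(x_1^0)+\psi'(y_1^0).
\]
So $\partial_{x_1}\Psi\ge\psi'(x_1^0)$ or $\partial_{y_1}\Psi\ge\psi'(y_1^0)$.

Consider the first case. As $|\nabla_x\Psi|\le3$, the vector $\nu=\nabla_x\Psi/|\nabla_x\Psi|$ satisfies $\nu_1\ge\psi'(x_1^0)/3$ and $|\nu_j|\ge1/(6\sqrt n)$ for $j\ge2$. Thus Lemma \ref{ucp} applies at $x^0$. Fix a small $\rho$. For $y$ close enough to $y^0$, we have $\Psi(x,y)>\Psi(x^0,y^0)$ whenever $x\in\mathcal E_\rho$ and $\nu\cdot(x-x^0)>c_0\rho$. So $\mathcal D(\cdot,y)$ vanishes there, and hence in $\mathcal E_{c_0\rho}$. This contradicts $(x^0,y^0)\in\mathcal Z$. The second case is the same, with the equation in $y$.
\end{proof}

\begin{theorem}[Locality]\label{local}
The map $T$ extends to linear bijections $T:\mathscr S_1(O)\to\mathscr S_2(O)$, for all open $O\subset Q$, which commute with restriction. If $B_\rho(y)\subset O$ and $\rho\le1$, then
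\begin{equation}\label{order}
|Tu(y)|\le C\rho^{-5}\sup_{B_\rho(y)}|u|,
\end{equation}
and the same estimate holds for $T^{-1}$.
\end{theorem}

\begin{proof}
Let $y\in Q$ and $z=G(\cdot,y)$. By Lemma \ref{glue}, the functions $w_\omega(\cdot,y)$ define a single function $w$ on $\R^n\setminus\{y\}$. Put $\mathcal K=z+w$ in $Q\setminus\{y\}$. Since $\max_{\omega\in\Omega}\omega\cdot(x-y)\ge|x-y|/(2\sqrt n)$, estimates \eqref{poly} and \eqref{green} give
\begin{equation}\label{Kbound}
\|\mathcal K\|_{H^1(Q\setminus B_{\rho/4}(y))}\le C\rho^{-3-n/2}.
\end{equation}
By \eqref{weq}, $\int_Q\sigma_1\nabla\mathcal K\cdot\nabla\varphi=\int_Q\sigma_2\nabla z\cdot\nabla\varphi$ for all $\varphi\in H^1(Q)$ vanishing near $y$.

Let $u\in\mathscr S_1(Q)\cap H^1(Q)$. Take $\chi\in C_c^\infty(B_{\rho/2}(y))$ equal to one on $B_{\rho/4}(y)$, with $|\nabla\chi|\le C/\rho$, and put $\tilde\chi=1-\chi$. Both $\tilde\chi(Tu-u)$ and $\tilde\chi w$ belong to $H^1_0(Q)$. Hence the last identity and \eqref{flux} yield
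\[
\int_Q\sigma_1\nabla\mathcal K\cdot\nabla(\tilde\chi u)=\int_Q\sigma_2\nabla z\cdot\nabla(\tilde\chi Tu),\qquad
\int_Q\sigma_1\nabla u\cdot\nabla(\tilde\chi\mathcal K)=\int_Q\sigma_2\nabla Tu\cdot\nabla(\tilde\chi z).
\]
Subtract these, and apply \eqref{comm} and \eqref{repr} to $\chi Tu$. The result is
\begin{equation}\label{formula}
\int\sigma_1\nabla\chi\cdot(u\nabla\mathcal K-\mathcal K\nabla u)=\int\sigma_2\nabla\chi\cdot(Tu\,\nabla z-z\nabla Tu)=Tu(y).
\end{equation}
Now \eqref{Kbound} and $\|u\|_{H^1(B_{\rho/2}(y))}\le C\rho^{n/2-1}\sup_{B_\rho(y)}|u|$ prove \eqref{order} for such $u$. Exchanging the conductivities gives the estimate for $T^{-1}$.

To pass to local solutions we use the Lax--Malgrange duality argument \cite{M}. Let $u\in\mathscr S_1(B_{3\sqrt n\rho}(y))$, with this ball in $Q$. Let $F\in L_2(B_\rho(y))$ be orthogonal to $\mathscr S_1(B)\cap H^1(B)$, and solve $L_1v=F$ with $v\in H^1_0(B)$. Every $\varphi\in H^1(B)$ is the sum of a solution and an element of $H^1_0(B)$, so $\int_B\sigma_1\nabla v\cdot\nabla\varphi=\int F\varphi$. Letting $\tau\to\infty$ in \eqref{carl}, we find that $v=0$ where $\omega\cdot(x-y)>\rho$, for each $\omega\in\Omega$. Thus $v$ is supported in $\overline B_{2\sqrt n\rho}(y)$, and $\int Fu=\int\sigma_1\nabla v\cdot\nabla u=0$. Consequently $u$ is a limit of solutions $u_k\in H^1(B)$ in $L_2(B_\rho(y))$, and hence uniformly in $B_{\rho/2}(y)$.

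By the estimate already proved, $Tu_k$ converges uniformly near $y$ to a solution which does not depend on the approximating sequence. This defines $Tu$ near $y$. The definition agrees with the original one for $u\in H^1(Q)$, and \eqref{order} persists with a larger constant. Extend $T^{-1}$ in the same way. Passing to the limit in $T^{-1}Tu_k=u_k$, and in the symmetric identity, shows that the extensions are mutually inverse.
\end{proof}

\begin{lemma}\label{rigid}
$T$ is the identity.
\end{lemma}

\begin{proof}
It suffices to prove $Tu(x^0)=u(x^0)$ at every point $x^0\in Q$ where both conductivities are continuous, since these points are dense. We allow complex-valued solutions. Write $T_1=T$, $T_2=T^{-1}$ and
\[
N_i(y,\rho)=\sup\{|T_iu(y)|:u\in\mathscr S_i(B_\rho(y)),\ |u|\le1\}.
\]
This quantity is nonincreasing in $\rho$, and $1\le N_i\le C\rho^{-5}$.

We use two facts about conductivities which converge uniformly to a positive constant. A bounded sequence of corresponding solutions has a subsequence converging locally uniformly to a harmonic function. Also, the solutions in a ball whose boundary values are those of a fixed harmonic polynomial converge to it in $H^1$, and hence locally uniformly.

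{\it Step 1: a doubling inequality.} Let $U$ be harmonic in $B_1$ with $|U|\le1$, and let $P$ be its Taylor polynomial of degree five. For $J\ge4$ we have $|P|\le C_0J^5$ in $B_J$ and $|U-P|\le C_0J^{-6}$ in $B_{1/J}$, where $C_0=C_0(n)$. Fix $J$ with $2C_0J^{-1/2}\le1/2$. The two facts and an argument by contradiction give the following for $y$ near $x^0$ and small $\rho$. For each $u\in\mathscr S_i(B_\rho(y))$ with $|u|\le1$ there is $v\in\mathscr S_i(B_{J\rho}(y))$ such that
\[
|v|\le2C_0J^5,\qquad|u-v|\le2C_0J^{-6}\ \text{ in }B_{\rho/J}(y).
\]
Hence $b(\rho)=\rho^{11/2}N_i(y,\rho)$ satisfies $2b(\rho)\le b(J\rho)+b(\rho/J)$. The sequence $b(J^{-k}\rho)$, $k\ge0$, is therefore convex. It is also bounded, so it is nonincreasing. Thus, for some $\rho_0>0$,
\begin{equation}\label{doub}
N_i(y,s)\le C(\rho/s)^6N_i(y,\rho),\qquad0<s\le\rho\le\rho_0,\quad|y-x^0|<\rho_0.
\end{equation}

{\it Step 2: choice of scales.} Put $M_i(\rho)=\sup_{|y-x^0|<\rho}N_i(y,\rho)$ and $M=M_1M_2$. By \eqref{doub}, $M_i(\rho)\le CM_i(4\rho)$. Since $M\ge1$, there are $\rho_k\to0$ with $M(4\rho_k)\le2M(\rho_k)$. It follows that $M_i(4\rho_k)\le CM_i(\rho_k)$ for both $i$. Pass to the coordinates $(x-x^0)/\rho_k$, and put $\mathcal A_i^k=T_i/M_i(\rho_k)$. Then
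\begin{equation}\label{Ak}
|\mathcal A_i^ku(y)|\le Cs^{-6}\sup_{B_s(y)}|u|,\qquad|y|<4,\quad0<s\le4.
\end{equation}
We claim that $M(\rho_k)$ is bounded. Suppose instead that it tends to infinity along a subsequence.

{\it Step 3: limit operators.} Fix $i$. For a harmonic polynomial $P$, let $P_k$ solve the $i$-th rescaled equation in $B_{10}$ with boundary values $P$. Along a diagonal subsequence, for every $P$, the functions $\mathcal A_i^kP_k$ converge locally uniformly in $B_4$ to a harmonic function $\mathcal A_iP$. The limit obeys \eqref{Ak}. Therefore $\mathcal A_iP(y)$ depends only on the Taylor polynomial of degree six of $P$ at $y$, and
\[
\mathcal A_iP(y)=\sum_{l=0}^6a_{i,l}(y,\partial)P(y)
\]
with unique homogeneous harmonic polynomials $a_{i,l}(y,\cdot)$ of degree $l$. Their coefficients are real analytic in $y$, because $\mathcal A_i[P(\cdot-y)](y)$ is a finite sum of products of polynomials and harmonic functions. We regard $\mathcal A_i$ as this differential operator.

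If solutions $u_k$ converge locally uniformly to $U$ in an open subset of $B_4$, then $\mathcal A_i^ku_k\to\mathcal A_iU$ locally uniformly. Indeed, let $P$ be the Taylor polynomial of degree six of $U$ at $y$. By \eqref{Ak}, $\limsup_k|\mathcal A_i^k(u_k-P_k)(y)|\le Cs$ for all small $s$. This gives pointwise convergence, and the functions $\mathcal A_i^ku_k$ are locally equicontinuous, being locally bounded solutions.

By the definition of $M_i$, there are $y_k\in B_1$ and solutions $u_k$ in $B_1(y_k)$ with $|u_k|\le1$ and $|\mathcal A_i^ku_k(y_k)|\ge1/2$. Passing to a limit shows that $\mathcal A_i\ne0$. On the other hand, $\mathcal A_2^k\mathcal A_1^k$ is multiplication by $1/M(\rho_k)$. Thus $\mathcal A_2\mathcal A_1$ annihilates all harmonic polynomials, and hence all harmonic functions.

{\it Step 4: conclusion.} Apply $\mathcal A_2\mathcal A_1$ to $e^{\lambda\zeta\cdot y}$, where $\zeta$ lies in $\mathcal C=\{\zeta\in\mathbb C^n\setminus\{0\}:\zeta\cdot\zeta=0\}$. Let $a_i$ be the highest-degree $a_{i,l}$ which is not identically zero. The leading power of $\lambda$ gives $a_1a_2=0$ on $B_4\times\mathcal C$. For $n\ge3$ this is a connected analytic manifold, so one factor vanishes on it identically. But a polynomial vanishing on $\mathcal C$ is divisible by $\zeta\cdot\zeta$, and a harmonic polynomial with this property is zero. This contradiction proves the claim.

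Hence $N_1(x^0,\rho_k)\le C$. Since $T1=1$,
\[
|Tu(x^0)-u(x^0)|\le C\sup_{B_{\rho_k}(x^0)}|u-u(x^0)|\to0.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
By Lemma \ref{rigid}, the functions $w_\tau$ in the proof of Lemma \ref{half} vanish. Thus $\mathcal K=z=G(\cdot,y)$, and \eqref{formula} with $u=1$ reads
\[
\int\sigma_1\nabla\chi\cdot\nabla z=\int\sigma_2\nabla\chi\cdot\nabla z=1.
\]
By \eqref{green}, $\int|\nabla\chi||\nabla z|$ is bounded independently of $\rho$. Let both conductivities be continuous at $y$, and let $\rho\to0$. Then $\int\nabla\chi\cdot\nabla z$ tends both to $1/\sigma_1(y)$ and to $1/\sigma_2(y)$. Almost every $y\in Q$ is such a point.
\end{proof}

\begin{proof}[Proof of Corollary \ref{conv}]
Since $\inf\mathcal J_k\le\mathcal J_k(\sigma_*)$, we have $\mathcal J_k(\sigma^k)\to0$. For small $\alpha>0$, $\langle\xi\rangle^\alpha/\varpi\in L_2$, so $\mathscr F^R$ is bounded in $C^{0,\alpha}(\overline Q)$. Any subsequence of $\sigma^k$ therefore has a further subsequence converging weakly and uniformly to some $\sigma\in\mathscr F^R$. It suffices to show that $\sigma=\sigma_*$.

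Let $\phi,\psi\in C(S)$, and let $U_l,V_l$ be their means over $E_l$. The corresponding step functions, set to zero between the electrodes, converge to $\phi,\psi$ in $L_2(S)$. The forms in \eqref{cem} are uniformly coercive once the electrodes cover half of $S$. Hence the potentials for $(\sigma^k,U)$ converge, weakly in $H^1(Q)$ and strongly in $L_2(S)$, to the solution of \eqref{pde} with $u+Z\Lambda_\sigma u=\phi$ on $S$. Consequently,
\[
\sum_{l,q}I_{lq}(\sigma^k)U_qV_l\to\frac1Z\int_S\big(\phi-(1+Z\Lambda_\sigma)^{-1}\phi\big)\psi.
\]
The same holds with $\sigma_*$ in place of both $\sigma^k$ and $\sigma$. By the Cauchy--Schwarz inequality, the two left-hand sides differ by at most
\[
\big(\mathcal J_k(\sigma^k)^{1/2}+\mathcal J_k(\sigma_*)^{1/2}\big)\|\phi\|_{L_2(S)}\|\psi\|_{L_2(S)}\to0.
\]
So $(1+Z\Lambda_\sigma)^{-1}$ and $(1+Z\Lambda_{\sigma_*})^{-1}$ agree on $C(S)$, which is dense in $H^{-1/2}(S)$. Thus $\Lambda_\sigma=\Lambda_{\sigma_*}$, and Theorem \ref{main} gives $\sigma=\sigma_*$.
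\end{proof}

\section{Conclusions}\label{sec:concl}

In every dimension $n\ge3$, measurements on the whole boundary determine a uniformly positive conductivity in $\tilde H^r$ as soon as $r>1/2$. They also determine conductivities of bounded Hardy--Krause variation which satisfy \eqref{HK} with $\epsilon=\epsilon_n$, although uniqueness fails for ordinary bounded variation. Each space $\tilde H^r$ with $r>1/2$ can therefore serve as a control space in which the optimal controls converge to the true conductivity, under the assumptions of Corollary \ref{conv}. The argument gives no rate of convergence. It leaves open bounded conductivities in $\tilde H^r$ with $r\le1/2$, jumps of arbitrary size, and measurements on part of the boundary.

\noindent{\small Correction to \cite{C3}: the third author is H. Liu.}

\end{document}
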